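\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Bc}{B^{\mathsf{het}}_{\mathsf{cohort}}}
\newcommand{\Bt}{B^{\mathsf{het}}_{\mathsf{time}}}
\newcommand{\Bp}{B_{\mathsf{pool}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A\arabic{applemma}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Pooling Bias Theorem for\\
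Post-Matching Two-Way Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Vazquez-Bare showed that, under staggered adoption, a two-way fixed
effects regression on a matched sample converges to a weighted average of
treatment effects plus bias terms, one of which survives when effects are
constant. We give a short, self-contained proof, for arbitrary effect
heterogeneity, included periods, covariate dimension and fixed number of matches.
It needs no classification of two-by-two comparisons and no moment bounds on match
counts or matching discrepancies. The probabilistic step reduces to the fact that
two given treated units eventually share no match. We prove the theorem with the
corrections made in the authors' revision, which include a factor of two in the
pooling bias, and under weaker regularity conditions. A second argument about
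pairs of units proves their central limit theorem for the pairwise estimator,
including its variance formula.
\end{abstract}

\section{Introduction}

Researchers who trust parallel trends only conditionally on covariates often match
before running a two-way fixed effects (2WFE) regression. Every treated unit
selects its nearest never-treated neighbors, and those neighbors enter the
regression in proportion to how often they were selected. The main theorem of
\citet[Theorem 1]{LVa} gives the probability limit of this estimator when adoption
is staggered. Besides a weighted average of average treatment effects on the
treated (ATTs) and the familiar bias from effect heterogeneity, the limit contains
a \emph{pooling bias}, caused by differences in covariate distributions between
treated cohorts.

The original proof has an algebraic and a probabilistic part. The first expands
the estimator into all two-group, two-period comparisons, sorts these into five
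types, takes limits type by type and regroups. The second is a law of large
numbers for matched outcomes. It relies on two quantitative results of
\citet[Lemmas 2 and 3]{AI}, which bound the moments of the matching discrepancies
and of the number of times a unit is used as a match.

In this paper we replace both parts. First, we write the estimator as a ratio of
covariances over time between cohort-level paths, and take the limit before
expanding anything. Two treatment paths differ by the indicator of a single window
of periods, so one formula for the covariance with an indicator then produces all
the weights. Second, we average the matched outcomes over the treated units, so
that match counts never have to be bounded. By exchangeability it is enough to
examine two treated units. Their matches converge to two different points, so the
two sets of matches are eventually disjoint and their outcomes are conditionally
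independent. The only limit theorems needed are the law of large numbers and
bounded convergence. Convex or compact supports, density bounds, Lipschitz
conditions and fourth moments play no role.

The statement needs some care. As printed in February 2026, the theorem is false:
its pooling bias is too small by a factor of two, and its overlap condition does
not imply the common support it was meant to impose. The authors' December revision
\citep{LVb} repairs both points, and drops a bias term that is identically zero.
These corrections are theirs, and we prove the corrected theorem.
Remark~\ref{rmk:two} gives a counterexample to the February formula and shows that
our argument also yields that formula for the statistic to which it does apply.%
\footnote{The revision keeps the two-by-two expansion as its Proposition 1. It
states the constant-effect case as its Theorem 1 and moves the general case to an
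appendix, which we have not consulted. Our descriptions of the original proofs
refer to the February version.}

We also reprove the two theorems of \citet{LVa} on the estimator that uses one
treated cohort at a time. Its consistency is immediate from the above. Its
asymptotic normality requires the limit of the squared match counts, which the
original proof obtains from the results of \citet{CH} on high-order Voronoi cells.
We compute that limit directly, by examining two never-treated units. None of this
is used in the proof of the main theorem.

Our algebra draws on the literature on unmatched 2WFE regressions. Working with the
residualized treatment follows \citet{dCDH}. Writing a covariance as a sum over
pairs of cohorts, and splitting time into the periods before, between and after two
adoption dates, are ideas of \citet{GB}; see also \citet{Ish}. We apply these
devices once, to population paths.

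On the matching side, the convergence of nearest neighbors to their target goes
back to \citet{CoH}. The fact that a fixed number of treated units eventually share
no match is used by \citet{Fer} in asymptotics with few treated units. We observe
that, through exchangeability, it suffices when the treated group grows as well.
\citet{Sha} studies consistency of matching under weak conditions using Stone's
lemma, and \citet{PTY} and \citet{VTY} obtain convergence rates under conditions on
the densities and supports. Our argument gives no rate, and the theorem needs none.

For the central limit theorem, we condition on the covariates as in \citet{AI}.
Proving a law of large numbers by Poisson approximation at two locations is the
method of \citet{PY}, which we carry out by hand for factorial moments. The
constant in the variance is due to \citet{DGLW} for one match and to \citet{CH} in
general.

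Section~\ref{sec:setup} introduces the model. Section~\ref{sec:est} states the main
theorem, Section~\ref{sec:clt} states the central limit theorem, and
Section~\ref{sec:concl} concludes. All proofs are in the appendices. The complete
proof of the main theorem consists of those of Lemma~\ref{lem:id},
Proposition~\ref{prop:rep}, Lemma~\ref{lem:lln} and Theorem~\ref{thm:main}.

\section{Setup and Identification}\label{sec:setup}

Units $i=1,\dots,n$ are observed in periods $t=1,\dots,T$. Unit $i$ has covariates
$X_i\in\R^q$, adoption date $t_i^*\in\{2,\dots,T,\infty\}$ and treatment status
$D_{it}=\1(t\ge t_i^*)$. Let $p_s=\P[t_i^*=s]$ and $e_s(x)=\P[t_i^*=s|X_i=x]$, and
define $p_\infty$ and $e_\infty$ likewise for the never-treated. The letters $s$
and $s'$ always range over treated cohorts, that is, finite dates with positive
probability. Dropping the time index gives a path in $\R^T$, as in
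$Y_i=(Y_{i1},\dots,Y_{iT})$.

\begin{assumption}[No anticipation]\label{as:na}
Potential outcomes in period $t$ do not depend on treatment after period $t$.
\end{assumption}

Hence $Y_i=Y_i(0)+\tau_i$, where $Y_i(0)$ is the untreated path and the effect
$\tau_{it}$ is zero for $t<t_i^*$.

\begin{assumption}[Conditional parallel trends]\label{as:pt}
For $t\ge2$, $\E[Y_{it}(0)-Y_{i,t-1}(0)|t_i^*,X_i]$ is almost surely a function of
$X_i$ alone.
\end{assumption}

\begin{assumption}[Overlap]\label{as:ov}
$e_\infty(X_i)>0$ almost surely.
\end{assumption}

\begin{assumption}[Random sampling]\label{as:iid}
The vectors $(Y_i,t_i^*,X_i)$ are independent and identically distributed.
\end{assumption}

Let $\X$ be the support of $X_i$ among the never-treated, and let
$\mu(x)=\E[Y_i|t_i^*=\infty,X_i=x]$. Overlap implies that $X_i\in\X$ almost surely
in every cohort.

\begin{assumption}[Regularity]\label{as:reg}
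$X_i$ has a Lebesgue density, the potential outcomes are integrable, $\mu$ is
continuous on $\X$, and $\E[\norm{Y_i}^2|t_i^*=\infty,X_i=x]$ is bounded.
\end{assumption}

Assumptions \ref{as:na}, \ref{as:pt} and \ref{as:iid} are those of \citet{LVa}, and
Assumption~\ref{as:reg} is weaker than their regularity conditions. Under their
conditions, Assumption~\ref{as:ov} says exactly that the treated supports lie in
$\X$. It is implied by the overlap condition of \citet{LVb}.\footnote{The February
version only bounds each propensity score away from one, which is not enough when
there are several treated cohorts. Suppose $X_i$ is uniform on $[0,2]$ in two
treated cohorts and on $[0,1]$ among the never-treated. Then about half of the
treated units have the same matches, and the noise in those few outcomes does not
average out.}

We describe cohort $s$ by its treatment path, its mean untreated path and its path
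of ATTs:
\[
d_s=(\1(t\ge s))_{t=1}^T,\qquad m_s=\E[Y_i(0)|t_i^*=s],\qquad
\theta_s=\E[\tau_i|t_i^*=s].
\]
The never-treated identify $m_s$ up to its level.

\begin{lemma}\label{lem:id}
Under Assumptions \ref{as:na}--\ref{as:ov}, the path
$\mu(X_i)-\E[Y_i(0)|t_i^*,X_i]$ is almost surely constant over time. In particular,
$\E[\mu(X_i)|t_i^*=s]-m_s$ is constant over time.
\end{lemma}

\section{Post-Matching 2WFE Estimation}\label{sec:est}

Fix $M\ge1$. The set $\J(i)$ of matches of a treated unit $i$ contains the
never-treated unit $j$ when fewer than $M$ never-treated units are strictly closer
to $X_i$ than $X_j$ is, in Euclidean distance. Ties have probability zero. Let
$K_M(j,s)$ be the number of units $i$ in cohort $s$ with $j\in\J(i)$, which is zero
if $j$ is treated, and let $N_s$ be the size of cohort $s$. With probability
tending to one, every $N_s$ is positive and there are at least $M$ never-treated
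units. Identities for the estimators are understood on this event.

Nonrandom indicators $\lambda_t\in\{0,1\}$ select the included periods. For a set
$A$ of periods, let $|A|_\lambda$ be the fraction of included periods that lie in
$A$, and let $v[A]$ be the average of a path $v$ over those periods. An empty
average is set to zero; it will always have a zero coefficient. Put
$\Lambda_s=|\{t\ge s\}|_\lambda$. Finally, let $\ip{u}{v}$ be the covariance of
$u_t$ and $v_t$ when $t$ is drawn uniformly from the included periods. It is
unchanged if a constant path is added to either argument.

Consider the regression of $Y_{it}$ on $D_{it}$, unit effects and time effects,
with weights $w_i\lambda_t$. Let $\tilde D=\sum_iw_iD_i/\sum_iw_i$. The two-way
demeaned treatment is the path $D_i-\tilde D$ minus its time average, so the
coefficient on $D_{it}$ is
\begin{equation}\label{eq:twfe}
\hat\tau(w,\lambda)=
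\frac{\sum_iw_i\ip{D_i-\tilde D}{Y_i}}{\sum_iw_i\ip{D_i-\tilde D}{D_i}}.
\end{equation}
The \emph{pairwise} estimator for cohort $s$ uses
$w_i^s=\1(t_i^*=s)+K_M(i,s)/M$, and the \emph{pooled} estimator uses
$w_i^{\mathsf{pool}}=\sum_sw_i^s$. The former is well defined when
$0<\Lambda_s<1$, and the latter when this holds for some $s$. We assume so whenever
we refer to them.

Both estimators are functions of the cohort shares $\hat\pi_s=N_s/\sum_{s'}N_{s'}$
and of the paths
\[
\bar Y_s=\frac1{N_s}\sum_{i:t_i^*=s}Y_i,\qquad
\hat Y_s=\frac1{N_s}\sum_{i:t_i^*=s}\frac1M\sum_{j\in\J(i)}Y_j,\qquad
\hat d=\sum_s\hat\pi_sd_s.
\]

\begin{proposition}\label{prop:rep}
The pooled and pairwise estimators are
\begin{equation}\label{eq:rep}
\hat\tau(w^{\mathsf{pool}},\lambda)=
\frac{\sum_s\hat\pi_s\{\ip{2d_s-\hat d}{\bar Y_s}-\ip{\hat d}{\hat Y_s}\}}
{\sum_s\hat\pi_s\ip{2d_s-\hat d}{d_s}},\qquad
\hat\tau(w^s,\lambda)=\frac{\ip{d_s}{\bar Y_s-\hat Y_s}}{\ip{d_s}{d_s}}.
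\end{equation}
\end{proposition}

To state the limit, let $\pi_s=p_s/(1-p_\infty)$ and
\[
Q=\sum_s\pi_s\Lambda_s(1-\Lambda_s)
+\sum_{s<s'}\pi_s\pi_{s'}(\Lambda_s-\Lambda_{s'})(1-\Lambda_s+\Lambda_{s'})>0.
\]
After cancelling a common factor $1-p_\infty$, the weights of \citet{LVa} are
\begin{gather*}
\phi_1(s)=\frac{\pi_s\Lambda_s}{Q}
\Big\{1-\Lambda_s+\sum_{s':\,s'<s}\pi_{s'}(\Lambda_{s'}-\Lambda_s)\Big\},\qquad
\phi_2(s,s')=\frac{\pi_s\pi_{s'}}{Q}(1-\Lambda_s)(\Lambda_s-\Lambda_{s'}),\\
\eta_1(s,s')=\frac{\pi_s\pi_{s'}}{Q}\Lambda_{\max\{s,s'\}}(1-\Lambda_{\min\{s,s'\}}),\\
\eta_2(s,s')=\frac{\pi_s\pi_{s'}}{Q}\Lambda_s(\Lambda_{s'}-\Lambda_s),\qquad
\eta_3(s,s')=\frac{\pi_s\pi_{s'}}{Q}\Lambda_s(1-\Lambda_s).
\end{gather*}
Their weighted ATT and their three bias terms are
\begin{align*}
\bar\tau&=\sum_s\phi_1(s)\,\theta_s[t\ge s]
+\sum_{s<s'}\phi_2(s,s')\,\theta_s[s\le t<s'],\\
\Bc&=\sum_{s\ne s'}\eta_1(s,s')\,(\theta_s-\theta_{s'})[t\ge\max\{s,s'\}],\\
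\Bt&=\sum_{s'<s}\eta_2(s,s')\big\{\theta_{s'}[t\ge s]-\theta_{s'}[s'\le t<s]\big\},\\
\Bp&=\sum_{s\ne s'}\eta_3(s,s')\big\{(m_s-m_{s'})[t\ge s]-(m_s-m_{s'})[t<s]\big\}.
\end{align*}

\begin{theorem}[Liu and Vazquez-Bare]\label{thm:main}
Under Assumptions \ref{as:na}--\ref{as:reg},
\[
\hat\tau(w^{\mathsf{pool}},\lambda)\to_\P\bar\tau+\Bc-\Bt+2\Bp.
\]
The weights in $\bar\tau$ are nonnegative and sum to one, and $\Bc=0$.
\end{theorem}

When all ATTs equal $\tau$, the limit is $\tau+2\Bp$. With all periods included,
this is Theorem 1 of \citet{LVb}, where the factor two is part of the definition of
the pooling bias.

\begin{remark}[The February formula]\label{rmk:two}\normalfont
\citet{LVa} have $\Bp$ in place of $2\Bp$. Their Proposition 1 compares each cohort
with its own matches, whereas the regression compares it with the matches of all
cohorts. The ratio they analyze is the first one in \eqref{eq:rep} with
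$\ip{\hat d}{\hat Y_s}$ replaced by $\ip{d_s}{\hat Y_s}$. The end of our proof shows
that this ratio does have the limit they print.

The two limits can differ. Take $T=3$ with all periods included, and three equally
likely cohorts $2,3,\infty$ with covariate densities $2x$, $2(1-x)$ and $1$ on
$[0,1]$. Let every potential outcome be $X_i\1(t=2)$ plus independent standard
normal noise. All the February assumptions hold, every ATT is zero, $Q=5/18$ and
$\Bp=1/15$. The regression coefficient converges to $2/15$.
\end{remark}

With one treated cohort at a time there are no pairs of cohorts, and the biases
disappear.

\begin{theorem}[Liu and Vazquez-Bare]\label{thm:pair}
Under Assumptions \ref{as:na}--\ref{as:reg},
$\hat\tau(w^s,\lambda)\to_\P\theta_s[t\ge s]$.
\end{theorem}

\section{Asymptotic Distribution}\label{sec:clt}

For the distribution of the pairwise estimator we use more of the regularity
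conditions of \citet{LVa}.

\begin{assumption}[Further regularity]\label{as:clt}
The covariate densities $f_s$ and $f_\infty$ of the cohorts are continuous on their
supports, which are compact and convex, and $f_\infty$ is bounded away from zero on
$\X$. Moreover, $\E[\norm{Y_i}^4|t_i^*,X_i]$ is bounded.
\end{assumption}

Let $\Pi$ be a unit-rate Poisson process on $\R^q$, and let $S_u$ be the open ball
with center $u$ and radius $\norm u$. Set $\alpha_0=1$ and
\begin{equation}\label{eq:alpha}
\alpha_k=\int_{(\R^q)^k}\P\big[\Pi(S_{u_1})<M,\dots,\Pi(S_{u_k})<M\big]\,du,
\qquad \alpha(M,q)=\alpha_2.
\end{equation}
Changing variables to the volume $v$ of $S_u$ gives
$\alpha_1=\int_0^\infty\P[\mathrm{Poisson}(v)<M]\,dv=M$.

Fix $s$ and let $Z_i=Y_i[t\ge s]-Y_i[t<s]$. Write $\mu_\lambda(t_i^*,X_i)$ and
$\sigma^2_\lambda(t_i^*,X_i)$ for the mean and variance of $Z_i$ given
$(t_i^*,X_i)$. The conditional ATT and the matching bias are
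\[
\delta(x)=\E\big[\tau_i[t\ge s]\,\big|\,t_i^*=s,X_i=x\big],\qquad
B_\lambda(s,M)=\frac1{N_s}\sum_i\omega_i\,\mu_\lambda(\infty,X_i),
\]
where $\omega_i=\1(t_i^*=s)-K_M(i,s)/M$.

\begin{theorem}[Liu and Vazquez-Bare]\label{thm:clt}
Under Assumptions \ref{as:na}--\ref{as:clt},
\[
\sqrt n\,\big(\hat\tau(w^s,\lambda)-\theta_s[t\ge s]-B_\lambda(s,M)\big)
\to_{\mathcal D}\mathcal N(0,V(s,\lambda)),
\]
where
\begin{align*}
V(s,\lambda)&=\frac1{p_s}\V[\delta(X_i)|t_i^*=s]
+\frac1{p_s}\E[\sigma^2_\lambda(s,X_i)|t_i^*=s]\\
&\quad+\frac1{p_s^2M^2}\E\Big[\Big(M+\alpha(M,q)\frac{e_s(X_i)}{e_\infty(X_i)}\Big)
e_s(X_i)\sigma^2_\lambda(\infty,X_i)\Big].
\end{align*}
\end{theorem}

This is Theorem 3 of \citet{LVa}. We do not treat the joint version over cohorts
added in the revision.

\begin{remark}[The constant]\normalfont
Definition \eqref{eq:alpha} agrees with that of \citet{CH}. Draw $n-1$ uniform
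points in the unit cube, and let $A_n(x)$ be the set of $z$ in the cube such that
fewer than $M$ of these points are closer to $z$ than $x$ is. By their Theorem 4.1,
their constant is $\lim_nn^2\E[\mathrm{vol}(A_n(x))^2]$ for almost every $x$. By
Fubini's theorem, the quantity under the limit is an integral of the form in
\eqref{eq:int}, with $k=2$, $l=0$ and unit densities, and the argument given there
shows that it tends to $\alpha_2$. The citation serves only to match the two
notations, and our proofs do not use it.
\end{remark}

\begin{remark}[Efficiency]\normalfont
Since $\alpha_k$ is the $k$th moment of $\mathrm{vol}\{u:\Pi(S_u)<M\}$, we have
$\alpha_2\ge\alpha_1^2$. Keeping only the larger ball in \eqref{eq:alpha} gives
$\alpha_2\le\int_0^\infty2v\,\P[\mathrm{Poisson}(v)<M]\,dv$. Hence
\[
M^2\le\alpha(M,q)\le M^2+M .
\]
So $\alpha(M,q)/M^2\to1$ as $M\to\infty$, and the efficiency gap in Proposition 3 of
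\citet{LVa} vanishes in every dimension. The same limit gives the first conjecture
in Remark 3.1 of \citet{CH}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The probability limit of the post-matching 2WFE estimator follows from two
elementary facts: the estimator is a ratio of time covariances between cohort
paths, and two treated units eventually have disjoint sets of matches. The
distribution of the match counts matters only for the asymptotic variance, where it
enters through the integral \eqref{eq:alpha}.

\appendix

\section{Auxiliary Results}

We regard the sample as the first $n$ terms of an infinite i.i.d.\ sequence, and let
$\G$ be the $\sigma$-field generated by all the $(t_i^*,X_i)$. Given $\G$, the paths
$Y_i$ are independent, and the law of each depends only on its own $(t_i^*,X_i)$.
The letter $C$ denotes constants that do not depend on $n$.

\begin{applemma}\label{lem:lln}
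Under Assumptions \ref{as:ov}--\ref{as:reg},
$\hat Y_s\to_\P\E[\mu(X_i)|t_i^*=s]$.
\end{applemma}

The next lemma is used only for Theorem~\ref{thm:clt}. Write $K_j=K_M(j,s)$,
$(K)_k=K(K-1)\cdots(K-k+1)$ and $r=e_s/e_\infty$.

\begin{applemma}\label{lem:counts}
Under Assumptions \ref{as:ov}, \ref{as:iid} and \ref{as:clt}, for every $k\ge1$ and
every bounded measurable $g$,
\[
\frac1n\sum_j(K_j)_k\,g(X_j)\to_\P
\alpha_k\,\E[e_\infty(X_i)\,r(X_i)^k g(X_i)],
\]
and the limit is finite.
\end{applemma}

\section{Proofs of Main Results}

\subsection*{Proof of Lemma \ref{lem:id}}

By Assumption~\ref{as:pt}, the increment of $\E[Y_i(0)|t_i^*,X_i]$ at $t$ is some
function $h_t(X_i)$. Since $Y_i=Y_i(0)$ for the never-treated,
$\mu_t(X_i)-\mu_{t-1}(X_i)=h_t(X_i)$ almost surely among them, and hence in every
cohort by overlap. The two paths thus have the same increments. Averaging over
cohort $s$ gives the second claim. $\square$

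\subsection*{Proof of Proposition \ref{prop:rep}}

Under $w^{\mathsf{pool}}$, each treated unit has weight one and passes a total weight
of one to its matches. So the never-treated carry half of the weight,
$\tilde D=\hat d/2$, and their weighted outcomes add up to $\sum_sN_s\hat Y_s$.
Substitute this in \eqref{eq:twfe} and multiply the numerator and denominator by
$2/\sum_sN_s$. For $w^s$, the same calculation applies with $\hat\pi_s=1$ and
$\hat d=d_s$. $\square$

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{The limit.} By the law of large numbers, $\hat\pi_s\to_\P\pi_s$,
$\hat d\to_\P\bar d=\sum_s\pi_sd_s$ and $\bar Y_s\to_\P m_s+\theta_s$. By Lemmas
\ref{lem:lln} and \ref{lem:id}, $\hat Y_s$ converges to $m_s$ plus a constant path,
which covariances ignore. For a family of paths $v=(v_s)$, put
$F(v)=\sum_s\pi_s\ip{2d_s-\bar d}{v_s}$. The numerator and denominator of the pooled
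estimator in \eqref{eq:rep} then converge to
\begin{equation}\label{eq:lim}
F(\theta)+2\sum_s\pi_s\ip{d_s-\bar d}{m_s}\qquad\text{and}\qquad F(d).
\end{equation}

\emph{Two identities.} By bilinearity and $\sum_s\pi_s=1$,
\begin{equation}\label{eq:pairs}
\sum_s\pi_s\ip{d_s-\bar d}{v_s}
=\sum_{s\ne s'}\pi_s\pi_{s'}\ip{d_s}{v_s-v_{s'}}
=\sum_{s<s'}\pi_s\pi_{s'}\ip{d_s-d_{s'}}{v_s-v_{s'}}.
\end{equation}
Next, the covariance of a path $u$ with the indicator of $A$ is $|A|_\lambda$ times
the difference between $u[A]$ and the overall average of $u$. So if
$A,A_1,A_2,\dots$ partition the periods,
\begin{equation}\label{eq:block}
\ip{\1_A}{u}=|A|_\lambda\sum_k|A_k|_\lambda\,\big(u[A]-u[A_k]\big).
\end{equation}
In particular,
\begin{equation}\label{eq:prepost}
\ip{d_s}{u}=\Lambda_s(1-\Lambda_s)\big(u[t\ge s]-u[t<s]\big).
\end{equation}

\emph{The weights.} By \eqref{eq:prepost} and the middle expression in
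\eqref{eq:pairs}, the second term of the numerator in \eqref{eq:lim} is $2Q\Bp$. Now
let $v$ be $\theta$ or $d$, so that each $v_s$ vanishes before period $s$. By
\eqref{eq:prepost} and the last expression in \eqref{eq:pairs},
\[
F(v)=\sum_s\pi_s\Lambda_s(1-\Lambda_s)\,v_s[t\ge s]
+\sum_{s<s'}\pi_s\pi_{s'}\ip{d_s-d_{s'}}{v_s-v_{s'}}.
\]
Here $d_s-d_{s'}$ is the indicator of the window $W=\{s\le t<s'\}$. By
\eqref{eq:block} with $A=W$, $A_1=\{t<s\}$ and $A_2=\{t\ge s'\}$, the last covariance
equals
\[
(\Lambda_s-\Lambda_{s'})\Big\{(1-\Lambda_s)\,v_s[W]+\Lambda_{s'}\,v_{s'}[t\ge s']
-\Lambda_{s'}\big(v_s[t\ge s']-v_s[W]\big)\Big\}.
\]
Multiplied by $\pi_s\pi_{s'}/Q$, the three coefficients are $\phi_2(s,s')$, the
contribution of cohort $s$ to $\phi_1(s')$, and $-\eta_2(s',s)$. The first sum in
$F(v)$ supplies the rest of $\phi_1$. Hence $F(\theta)=Q(\bar\tau-\Bt)$. For $v=d$,
every average with a nonzero coefficient equals one. This shows both that $F(d)=Q$
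and that the weights in $\bar\tau$ sum to one. They are nonnegative because
$\Lambda_s$ is nonincreasing in $s$.

The ratio of the limits in \eqref{eq:lim} is therefore $\bar\tau-\Bt+2\Bp$. Finally,
$\Bc=0$ because its summand changes sign when $s$ and $s'$ are exchanged. This proves
the theorem.

For the ratio in Remark~\ref{rmk:two}, the path paired with $m_s$ in the limit is
$(2d_s-\bar d)-d_s$ instead of $(2d_s-\bar d)-\bar d$. This removes the factor two
from \eqref{eq:lim} and changes nothing else. $\square$

\subsection*{Proof of Theorem \ref{thm:pair}}

As above, $\bar Y_s-\hat Y_s$ converges to $\theta_s$ plus a constant path. Apply
\eqref{eq:rep} and \eqref{eq:prepost}. $\square$

\subsection*{Proof of Theorem \ref{thm:clt}}

By \eqref{eq:rep} and \eqref{eq:prepost},
$\hat\tau(w^s,\lambda)=N_s^{-1}\sum_i\omega_iZ_i$. By Lemma~\ref{lem:id},
$\delta(X_i)=\mu_\lambda(s,X_i)-\mu_\lambda(\infty,X_i)$ almost surely in cohort $s$.
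The statistic in the theorem is therefore $(n/N_s)(U_n+R_n)$, where
\[
U_n=\frac1{\sqrt n}\sum_i\1(t_i^*=s)\big(\delta(X_i)-\theta_s[t\ge s]\big),\qquad
R_n=\frac1{\sqrt n}\sum_i\omega_i\big(Z_i-\mu_\lambda(t_i^*,X_i)\big).
\]
The sum $U_n$ is $\G$-measurable and has centered i.i.d.\ terms, so it is
asymptotically normal with variance $V_U=p_s\V[\delta(X_i)|t_i^*=s]$. Given $\G$, the
terms of $R_n$ are independent and centered. Since
$\omega_i^2=\1(t_i^*=s)+\{K_i+(K_i)_2\}/M^2$, Lemma~\ref{lem:counts} gives
\[
\V[R_n|\G]\to_\P V_R=p_s\E[\sigma^2_\lambda(s,X_i)|t_i^*=s]
+M^{-2}\E\big[(M+\alpha_2r(X_i))\,e_s(X_i)\sigma^2_\lambda(\infty,X_i)\big].
\]
The conditional fourth moments of these terms add up to at most
$Cn^{-2}\sum_i(1+K_i^4)$, which tends to zero in probability by the same lemma with
$k\le4$. Lyapunov's theorem, applied along subsequences on which both limits hold
almost surely, gives $\E[e^{\mathrm izR_n}|\G]\to_\P e^{-z^2V_R/2}$ for every real
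$z$. (If $V_R=0$, use Chebyshev's inequality.) By bounded convergence,
\[
\E\big[e^{\mathrm iz(U_n+R_n)}\big]
=\E\big[e^{\mathrm izU_n}\big]e^{-z^2V_R/2}+o(1)\to e^{-z^2(V_U+V_R)/2}.
\]
The result follows because $N_s/n\to_\P p_s$ and $V(s,\lambda)=(V_U+V_R)/p_s^2$.
$\square$

\section{Proofs of Auxiliary Results}

Both proofs use the following identity for exchangeable variables
$\xi_1,\dots,\xi_n$, which may depend on $n$:
\begin{equation}\label{eq:exch}
\E\Big[\Big(\frac1n\sum_i\xi_i\Big)^2\Big]
=\frac1n\E[\xi_1^2]+\frac{n-1}n\E[\xi_1\xi_2].
\end{equation}

\subsection*{Proof of Lemma \ref{lem:lln}}

Fix a period $t$ and let
\[
\xi_i=\1(t_i^*=s)\Big(\frac1M\sum_{j\in\J(i)}Y_{jt}-\mu_t(X_i)\Big).
\]
By the law of large numbers for $\1(t_i^*=s)$ and $\1(t_i^*=s)\mu_t(X_i)$, it suffices
to show that $n^{-1}\sum_i\xi_i\to_\P0$. The $\xi_i$ are exchangeable.
Assumption~\ref{as:reg} gives $\E[\xi_i^2|\G]\le C$, and hence
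$|\E[\xi_1\xi_2|\G]|\le C$. By \eqref{eq:exch} and bounded convergence, it remains to
show that $\E[\xi_1\xi_2|\G]\to0$ almost surely on the event $t_1^*=t_2^*=s$.

Almost surely, $X_1$ and $X_2$ are distinct points of $\X$, and every open ball with
rational center and radius that meets $\X$ contains infinitely many never-treated
units. So, as $n\to\infty$, the $M$ matches of unit 1 converge to $X_1$ and those of
unit 2 converge to $X_2$. For large $n$ the sets $\J(1)$ and $\J(2)$ are then disjoint,
and conditional independence gives
\[
\E[\xi_1\xi_2|\G]
=\prod_{i=1}^2\frac1M\sum_{j\in\J(i)}\big(\mu_t(X_j)-\mu_t(X_i)\big).
\]
This tends to zero because $\mu$ is continuous. $\square$

\subsection*{Proof of Lemma \ref{lem:counts}}

Let $\rho_s=p_sf_s$ and $\rho_\infty=p_\infty f_\infty$, extended by zero. Both are
bounded and vanish outside $\X$. They are continuous almost everywhere, because the
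boundary of a convex set is null. The ratio $r=\rho_s/\rho_\infty$ is bounded on $\X$.

\emph{A tail bound.} Let $z\in\X$ and $0<h\le\Delta=\operatorname{diam}\X$. By
convexity, the set $z+(h/\Delta)(\X-z)$ lies in $\X$ and within distance $h$ of $z$.
The ball of radius $h$ about $z$ thus has $\rho_\infty$-mass at least $4ch^q$, for a
constant $c>0$. If $H$ counts the never-treated units in this ball among at least
$n/2$ independent units, then
\begin{equation}\label{eq:tail}
\P[H<M]\le2^M\E[2^{-H}]\le2^M(1-2ch^q)^{n/2}\le2^Me^{-cnh^q}.
\end{equation}

\emph{Moment bounds.} Let $\E_{x,y}$ denote expectation given that units 1 and 2 are
never treated and located at $x,y\in\X$. The product $(K_1)_k(K_2)_l$ counts tuples
made of $k$ distinct cohort-$s$ units matched to unit 1, followed by $l$ distinct
cohort-$s$ units matched to unit 2. Put $x_a=x$ for $a\le k$ and $x_a=y$ for $a>k$,
and write the location of the $a$th unit as $x_a+n^{-1/q}u_a$. The expected number of
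tuples whose $k+l$ entries are all distinct is
\begin{equation}\label{eq:int}
\frac{(n-2)_{k+l}}{n^{k+l}}\int_{(\R^q)^{k+l}}
P_n(u)\prod_{a=1}^{k+l}\rho_s(x_a+n^{-1/q}u_a)\,du.
\end{equation}
Here $P_n(u)$ is the probability that each ball $x_a+n^{-1/q}S_{u_a}$ contains fewer
than $M$ never-treated units, among units 1 and 2 and $n-2-k-l$ further independent
units. Where the product of densities is nonzero, these balls have centers in $\X$ and
radii at most $\Delta$. So for $n\ge2(k+l+2)$, \eqref{eq:tail} bounds the integrand by
the integrable function $C\exp(-c\max_a\norm{u_a}^q)$, uniformly in $x$ and $y$.

Taking $l=0$ shows that every moment of $K_1$ under $\E_{x,y}$ is bounded uniformly in
$n$, $x$ and $y$. The same calculation without conditioning on unit 2 bounds the
unconditional moments of $K_1$.

\emph{Limits of the moments.} Let $x\ne y$ be continuity points of both $\rho_s$ and
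$\rho_\infty$ in $\X$, and fix $u$. For large $n$, the balls attached to $x$ are
disjoint from those attached to $y$, and no ball contains $x$ or $y$. The balls cut
out finitely many cells of the form $x+n^{-1/q}G$ or $y+n^{-1/q}G$, with $G$ not
depending on $n$. The never-treated counts in these cells are multinomial, with means
tending to $\rho_\infty(x)\mathrm{vol}(G)$ or $\rho_\infty(y)\mathrm{vol}(G)$, so they
converge to independent Poisson variables. Thus $P_n(u)$ tends to a product of two
probabilities like the one in \eqref{eq:alpha}, for Poisson processes of rates
$\rho_\infty(x)$ and $\rho_\infty(y)$. By dominated convergence, and after rescaling
each $u_a$ by $\rho_\infty(x_a)^{1/q}$, \eqref{eq:int} tends to
$\alpha_kr(x)^k\,\alpha_lr(y)^l$. Domination also shows that the $\alpha_k$ are
finite.

Any other tuple contains a unit matched to both 1 and 2. Fewer than $M$ never-treated
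units lie in the open ball of radius $\norm{x-y}/2$ about such a unit. By
\eqref{eq:tail} and a union bound, the probability that one exists is exponentially
small in $n$, while there are at most $n^{k+l}$ tuples. Hence, for almost all
$x,y\in\X$,
\begin{equation}\label{eq:mixed}
\E_{x,y}[(K_1)_k(K_2)_l]\to\alpha_kr(x)^k\,\alpha_lr(y)^l .
\end{equation}

\emph{Conclusion.} Let
$\xi_j=\1(t_j^*=\infty)\,g(X_j)\{(K_j)_k-\alpha_kr(X_j)^k\}$. The moment bounds and
the Cauchy--Schwarz inequality show that $\E[\xi_1^2]$ and $\E_{x,y}[\xi_1\xi_2]$ are
uniformly bounded. By \eqref{eq:mixed} with orders $(k,k)$, $(k,0)$ and $(0,k)$, we
have $\E_{x,y}[\xi_1\xi_2]\to0$ for almost all $x,y$. Bounded convergence and
\eqref{eq:exch} give $n^{-1}\sum_j\xi_j\to_\P0$. The law of large numbers for
$\1(t_j^*=\infty)g(X_j)r(X_j)^k$ finishes the proof. $\square$

\end{document}
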